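# Polynomial bases on plane continua – a comparison: The optimal condition number is logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a nonlinear eigenvalue problem is replaced by a matrix polynomial of grade $k$ on a compact set $K\subset\mathbb C$, the sensitivity of the eigenvalues to errors in the matrix coefficients depends on the polynomial basis. We determine, up to absolute constants, the smallest worst-case loss that a basis can have when $K$ is connected and contains more than one point. The loss is the ratio between the coefficientwise condition number of a simple eigenvalue in $K$ and its condition number for the uniform norm on $K$. We prove that every such set has a basis whose loss is at most $C\log(k+1)$, and that every basis has loss at least $c\log(k+1)$. No regularity of $K$ is assumed. Equivalently, the Banach–Mazur distance from the polynomials of degree at most $k$ on $K$ to $\ell_\infty^{k+1}$ has order $\log(k+1)$. The coefficients in the new basis are linear combinations of $O(k)$ samples in $K$. The classical bases do not attain this order in general: degree-graded bases, including those of Newton and Chebyshev, lose at least a multiple of $k$, and Lagrange bases with nodes in $K$ may have to lose a power of $k$. The proof establishes existence and does not provide a fast construction.

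## 1. Introduction

Consider a nonlinear eigenvalue problem $T(\lambda)x=0$, with $T(\lambda)\in\mathbb C^{n\times n}$, whose eigenvalues are sought in a compact set $K\subset\mathbb C$. A standard method approximates $T$ on $K$ by a matrix polynomial

$$P(\lambda)=\sum_{j=0}^kP_j\,\phi_j(\lambda),\qquad P_j\in\mathbb C^{n\times n},\tag{1.1}$$

and then builds a linearization from the coefficients $P_j$. Here $\phi=(\phi_0,\dots,\phi_k)$ is a basis of the scalar polynomials of degree at most $k$.

Ashkar, Bueno, Kassem, Mileeva and Pérez [3] constructed families of linearizations for the Newton, Lagrange and Chebyshev bases. Their aim was to decide which basis and which nodes should be used on a given set. One part of this question comes before the choice of a pencil. The coefficients are stored with relative errors, and every linearization built from them inherits the effect of these errors.

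A basis-free reference is given by perturbations that are small in the uniform norm on $K$, as in [13]. In the worst case, the sensitivity to relative errors in the $P_j$ exceeds this reference by exactly the factor

$$\kappa_K(\phi)=\max_{z\in K}\sum_{j=0}^k\|c_j\|\,|\phi_j(z)|,\tag{1.2}$$

where $c_j$ is the $j$th coefficient functional (Proposition 2.1). This is the condition number of the basis in the sense of Gautschi [11], after optimal scaling. For a Lagrange basis with nodes in $K$, it is the Lebesgue constant.

On an interval or a disc, the smallest value of (1.2) has order $\log k$. Interpolation at Chebyshev points or at roots of unity gives the upper bound, and the Kharshiladze–Lozinskii argument [5] gives the lower bound. Interpolation on smooth and piecewise smooth curves is treated in [6] and the references there. Under regularity assumptions, logarithmic bounds are also known for partial sums of Faber series [12]. These methods depend on the boundary: Faber polynomials can grow like a power of the degree even on a quasidisk [9]. For an arbitrary set, Fekete nodes give $\kappa_K\le k+1$, and the general estimates of Banach space theory also give only powers of $k$.

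In this paper we show that the shape of the set does not affect the optimal order. A *continuum* will mean a compact connected subset of $\mathbb C$ with more than one point. Our main result, Theorem 5.1, states that

$$c\log(k+1)\le\inf_\phi\kappa_K(\phi)\le C\log(k+1)\tag{1.3}$$

for every continuum $K$ and every $k\ge1$, with absolute constants $c,C>0$. The lower bound also holds for redundant representations with any finite number of terms.

The upper bound cannot be obtained in general by choosing interpolation nodes in $K$ or a degree-graded basis (Proposition 6.1), so the proof takes another route. We enlarge the polynomial space to a space of rational functions with $O(k)$ poles, distributed over all relevant length scales. This costs one logarithm. The larger space has a local structure which allows us to identify it, after adding $O(k)$ free coordinates, with $\ell_\infty^N$ at bounded cost. Finally, we absorb all the added coordinates by raising the degree by a bounded factor.

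The paper is organized as follows. Section 2 contains the background. Section 3 constructs polynomials adapted to an arbitrary continuum, and Section 4 studies the spaces of rational functions. We prove (1.3) in Section 5. In Section 6 we compare the result with the classical bases and apply it to matrix polynomials. One technical proof is given in the Appendix.

## 2. Background and notation

We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Subscripts indicate any further dependence. "For large $k$" means for $k$ above an absolute constant. The open disc with centre $x$ and radius $r$ is $B(x,r)$, and $dA$ is area measure.

### 2.1. The condition number of a basis

Let $X_k$ be the space of polynomials of degree at most $k$, with the norm $\|p\|_K=\max_K|p|$. The functionals in (1.2) are defined by $p=\sum c_j(p)\phi_j$, and their norms are taken on $X_k$. For a matrix function we put $\|P\|_K=\max_K\|P(z)\|_2$.

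Let $\lambda\in K$ be a simple eigenvalue of a regular polynomial (1.1), with right and left eigenvectors $x$ and $y$. A perturbation $\Delta P$ moves it, to first order, by $-y^T\Delta P(\lambda)x/y^TP'(\lambda)x$. Put $s=\|x\|_2\|y\|_2/|y^TP'(\lambda)x|$. As in [17], the absolute condition numbers for perturbations with $\|\Delta P_j\|_2\le\epsilon\|P_j\|_2$ and with $\|\Delta P\|_K\le\epsilon\|P\|_K$ are, respectively,

$$\operatorname{cond}_\phi(\lambda,P)=s\sum_j\|P_j\|_2|\phi_j(\lambda)|,\qquad \operatorname{cond}_K(\lambda,P)=s\|P\|_K .$$

**Proposition 2.1.** *Let $k\ge1$. The supremum of $\operatorname{cond}_\phi(\lambda,P)/\operatorname{cond}_K(\lambda,P)$, over regular matrix polynomials of grade $k$ and any size and over their simple eigenvalues in $K$, equals $\kappa_K(\phi)$.*

*Proof.* Applying $c_j$ to $u^*Pv$, for unit vectors $u$ and $v$, gives $\|P_j\|_2\le\|c_j\|\|P\|_K$. This proves one inequality. For the other, let $\lambda$ attain the maximum in (1.2). Choose $p_j\in X_k$ with $\|p_j\|_K=1$, $p_j(\lambda)\ne0$, and $|c_j(p_j)|$ arbitrarily close to $\|c_j\|$. Then take $P(z)=\operatorname{diag}(p_0(z),\dots,p_k(z),\eta(z-\lambda))$ with small $\eta>0$. ∎

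### 2.2. Isomorphisms of normed spaces

The *distortion* of an isomorphism $S$ is $\|S\|\|S^{-1}\|$. The Banach–Mazur distance $\mathrm{BM}(E,F)$ is the least distortion of an isomorphism from $E$ onto $F$. We write $E\approx F$ if $\mathrm{BM}(E,F)\lesssim1$. All spaces are complex, and all direct sums carry the maximum norm. Thus the distance between two direct sums is at most the largest distance between corresponding summands.

If $S:\ell_\infty^{k+1}\to X_k$ maps the unit vectors to the $\phi_j$, then $\|S\|=\max_K\sum|\phi_j|$ and $\|S^{-1}\|=\max\|c_j\|$. Since (1.2) is invariant under rescaling of the $\phi_j$,

$$\inf_\phi\kappa_K(\phi)=\mathrm{BM}(X_k,\ell_\infty^{k+1}).\tag{2.1}$$

### 2.3. Green's function and its level curves

Filling the holes of $K$ and making an affine change of variable do not affect (2.1). We therefore assume that $\mathbb C\setminus K$ is the image of $\{|u|>1\}$ under a conformal map $\psi(u)=u+O(1/u)$. In particular, $K$ has capacity one.

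Put $\Psi(s)=\psi(e^s)$. Green's function is given by $g(\Psi(s))=\operatorname{Re}s$, with $g=0$ on $K$. We write

$$d(z)=\operatorname{dist}(z,K),\quad L_t=\{g=t\},\quad D_t=\{g<t\},\quad K_t=\{g\le t\}.$$

The following facts are standard [15, 16]. We have $K_t\subset\overline{B(0,2e^t)}$ and $g(z)\le\log(|z|+2)$. The Bernstein–Walsh inequality states that $|p|\le e^{kg}\|p\|_K$ for $p\in X_k$. Koebe's theorems and Löwner's inequality give, for $z=\Psi(s)$ and $0<t=\operatorname{Re}s\le20$,

$$d(z)\asymp t|\Psi'(s)|,\qquad |\Psi''(s)/\Psi'(s)|\lesssim1/t,\qquad d(z)\gtrsim t^2 .\tag{2.2}$$

Harnack's inequality gives, for $z\notin K$,

$$\tfrac23g(z)\le g(\zeta)\le\tfrac32g(z)\quad\text{if }|\zeta-z|\le d(z)/5 .\tag{2.3}$$

The function $\max(g,\tau)$ is the logarithmic potential $\frac1{2\pi}\int_0^{2\pi}\log|z-\Psi(\tau+i\theta)|\,d\theta$. Hence the Green function $G_T$ of the Jordan domain $D_T$ satisfies

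$$\int_0^{2\pi}G_T(\Psi(\tau+i\theta),x)\,d\theta=2\pi\big(T-\max(g(x),\tau)\big)\le2\pi T\tag{2.4}$$

for $0<\tau<T$ and $x\in D_T$. We have $G_T(\cdot,x)=-\log|B_x|$, where $B_x$ maps $D_T$ conformally onto the unit disc and $B_x(x)=0$.

### 2.4. The local scale

For $0<t\le20$, define

$$r_t(z)=\min_{\zeta\in L_t}\big(|z-\zeta|+d(\zeta)\big).$$

This function is 1-Lipschitz, and it satisfies $r_t\ge d$ and $r_t\gtrsim t^2$. Let $\mathbb B=\overline{B(0,20)}$. If $t\le1$, then $r_t\le34$ on $\mathbb B$. A set is *$\eta$-separated for $r_t$* if $|x-y|\ge\eta\max(r_t(x),r_t(y))$ for any two distinct points $x,y$ in it.

**Lemma 2.2.**

(a) *We have $r_t=d$ on $\{g\ge t\}$, and $r_t\asymp r_{t'}$ if $t\le t'\le2t$.*

(b) *If $g(x)\le t/2$, then $\operatorname{dist}(x,L_t)\asymp r_t(x)$.*

(c) *Let $0<t,\eta\le1$, and let $Z\subset\mathbb B$ be $\eta$-separated for $r=r_t$. Then $|Z|\lesssim_\eta1/t$, and for every $z\in\mathbb C$,*

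$$\sum_{x\in Z}\Big(\frac{r(x)}{r(x)+|z-x|}\Big)^3\lesssim_\eta\log\frac2t .$$

*Proof.* If $g(z)\ge t$, a shortest segment from $z$ to $K$ meets $L_t$, so $r_t(z)=d(z)$. By (2.2), the points $\zeta=\Psi(t+i\theta)$ and $\zeta'=\Psi(t'+i\theta)$ satisfy $|\zeta-\zeta'|\lesssim d(\zeta)\asymp d(\zeta')$. This proves (a). In (b), (2.3) gives $|x-\zeta|\ge d(\zeta)/5$ for every $\zeta\in L_t$, and the claim follows.

For (c), let $z\in2\mathbb B$, and let $\zeta_0$ attain the minimum defining $r(z)$. The curve $L_t$ is connected and has diameter at least 2, so its part in $B(\zeta_0,r(z))$ has length $\gtrsim r(z)$. On that part, $|z-\zeta|+d(\zeta)\le3r(z)$. Therefore

$$\int_{2\mathbb B}\frac{dA}{r^2}\lesssim\int_{L_t}\int_{\mathbb C}\frac{dA(z)}{(|z-\zeta|+d(\zeta))^3}\,|d\zeta|\lesssim\int_{L_t}\frac{|d\zeta|}{d(\zeta)}\lesssim\frac1t .$$

The discs $B(x,\eta r(x)/3)$, $x\in Z$, are disjoint, and each contributes $\gtrsim\eta^2$ to the first integral. This bounds $|Z|$.

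Finally, the points with $2^j\le r(x)<2^{j+1}$ are at least $\eta2^j$ apart, so they contribute $\lesssim_\eta1$ to the sum. Only $O(\log(2/t))$ values of $j$ occur. ∎

### 2.5. Two theorems of Carleson

We use Carleson's embedding and interpolation theorems [10, Chapters II, VI and VII], transferred from the unit disc to $D_T$. In (a), the transfer is $F=(\tilde F\circ B_{x_0})B_{x_0}'$ for a fixed $x_0$, and the measure on the disc is the image of $|B_{x_0}'|\,d\mu$.

**Theorem 2.3.**

(a) *Let $\mu$ be a positive measure on $D_T$ with $\sup_{x\in D_T}\int|B_x'|\,d\mu\le1$. Then $\int|F|\,d\mu\lesssim\int_{L_T}|F|\,|dz|$ for every $F$ holomorphic in $D_T$ and continuous on $K_T$.*

(b) *There is an absolute constant $M$ with the following property. If $x_j\in D_T$ and $\sum_{i\ne j}G_T(x_i,x_j)\le1$ for all $j$, then any values of modulus at most 1 at the $x_j$ are interpolated by a holomorphic function on $D_T$ of modulus at most $M$.*

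## 3. Polynomials adapted to a continuum

Theorem 3.1 provides, on every continuum, a polynomial that behaves as $z^m-e^{R_0}$ does for the unit disc. Its proof is in the Appendix.

**Theorem 3.1.** *There are absolute constants $R_0\ge1$ and $0<c_0<1$ with the following property. For every integer $m\ge R_0$ there is a monic polynomial $\omega_m$ of degree $m$, with simple zeros $x_j=\Psi(t+i\theta_j)$, where $t=R_0/m$, such that:*

(a) *the $\theta_j$ are at least $c_0t$ apart modulo $2\pi$, and $|x_i-x_j|\ge c_0d(x_j)$ for $i\ne j$;*

(b) *for every $z\in\mathbb C$,*

$$e^{mg(z)}\min\Big\{1,\min_j\frac{|z-x_j|}{d(x_j)}\Big\}\lesssim|\omega_m(z)|\lesssim e^{mg(z)} .$$

Letting $z\to x_j$ in (b), and using (2.3), we obtain

$$|\omega_m'(x_j)|\gtrsim\frac1{d(x_j)},\qquad|\omega_m|\asymp e^{mg}\ \text{ on }K\cup\{g\ge2R_0/m\}.\tag{3.1}$$

**Remark 3.2.** Replacing a continuous mass distribution by unit masses is a classical technique; see [19]. The closest earlier results are those of Andrievskii [1] and Andrievskii and Nazarov [2]. They give monic polynomials of bounded norm on quasidisks of capacity one, and [1] gives the bound $O(\log m)$ on general continua. We need two-sided estimates with absolute constants, and we obtain them from a fixed point argument.

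### 3.1. Approximation with absolute constants

For a complex measure $\sigma$ on $K$, let $\hat\sigma(z)=\int(z-x)^{-1}d\sigma(x)$. For $0<t\le2$, put $S_t=\{t<g<2t\}$ and

$$N_t(f)=\int_{S_t}|f|\,\frac{dA}{d}\asymp\frac1t\int_t^{2t}\int_{L_\tau}|f|\,|dz|\,d\tau .$$

The comparison follows from (2.2).

**Lemma 3.3.** *If $0<t\le1$, then $N_t(\hat\sigma)\lesssim\|\sigma\|+N_{2t}(\hat\sigma)$.*

*Proof.* Let $3t<T<4t$. By (2.2) and (2.4),

$$\int_{S_t}G_T(z,x)\,\frac{dA(z)}{d(z)^2}\lesssim1\qquad(x\in D_T).\tag{3.2}$$

For $z\in S_t$, the disc $B(z,d(z)/5)$ lies in $D_T\setminus K$. The Schwarz–Pick lemma gives

$$|B_x'(z)|\le5(1-|B_x(z)|^2)/d(z)\le10\,G_T(z,x)/d(z).$$

Thus Theorem 2.3(a) applies to an absolute multiple of the measure $dA/d$ on $S_t$.

If $x\in K$, then $G_T(\cdot,x)$ is positive and harmonic on the same disc. Hence $|B_x'/B_x|=|\nabla G_T(\cdot,x)|\le10\,G_T(\cdot,x)/d$ on $S_t$, and (3.2) gives $N_t(B_x'/B_x)\lesssim1$. Also, $\int_{L_T}|B_x'/B_x|\,|dz|=2\pi$.

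The function

$$F(z)=\int\Big(\frac1{z-x}-\frac{B_x'(z)}{B_x(z)}\Big)d\sigma(x)$$

is holomorphic in $D_T$ and continuous on $K_T$. Therefore

$$N_t(\hat\sigma)\lesssim\|\sigma\|+N_t(F)\lesssim\|\sigma\|+\int_{L_T}|\hat\sigma|\,|dz| .$$

Averaging over $T$ completes the proof. ∎

Iterating this inequality would lose a constant at each step. In the next theorem, the polynomials $\omega_m$ compensate for that loss.

**Theorem 3.4.** *There is an absolute constant $R_1$ such that the following hold whenever $R_1/m\le t\le1$.*

(a) *If $\sigma$ annihilates $X_m$, then $N_t(\hat\sigma)\lesssim e^{-mt/4}\|\sigma\|$.*

(b) *If $h$ is holomorphic and $|h|\le1$ in $D_{2t}$, then $\min_{p\in X_m}\|h-p\|_K\lesssim e^{-mt/4}$.*

*Proof.* Assume $\|\sigma\|=1$. Put $t_i=2^it$ for $0\le i\le I$, where $1/2<t_I\le1$. For an absolute constant $b$ to be chosen, let

$$m_0=\lceil m/4\rceil,\qquad m_{i+1}=m_i+\lceil b/t_i\rceil .$$

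Then $m_I\le m/4+1+2(b+1)/t$. If $R_1$ is large in terms of $b$ and $R_0$, we have $R_0\le m_i\le m$ and $2R_0/m_i\le t$ for all $i$.

Since $\sigma$ annihilates $X_m$, the product $\omega_{m_i}\hat\sigma$ is the transform of the measure $\omega_{m_i}\sigma$, whose norm is $\lesssim1$. Put $\alpha_i=N_{t_i}(e^{m_ig}\hat\sigma)$. Lemma 3.3 and (3.1) give

$$\alpha_i\le C+Ce^{-2b}\alpha_{i+1}\qquad(i<I),$$

where $C$ does not depend on $b$. Moreover, $\alpha_I\lesssim1$, because $S_{t_I}\subset\mathbb B$ and $d\gtrsim1$ on $S_{t_I}$. Choose $b$ so that $Ce^{-2b}\le1/2$. Then $\alpha_0\lesssim1$, which proves (a).

For (b), we have $\int h\,d\sigma=\frac1{2\pi i}\int_{L_\tau}h\hat\sigma\,dz$ for $t<\tau<2t$. Average over $\tau$, and apply (a) and the Hahn–Banach theorem. ∎

Part (b) is invariant under affine maps. It therefore applies also to the continua $K_\tau$, whose Green functions are $\max(g-\tau,0)$.

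### 3.2. Peak polynomials

**Lemma 3.5.** *Let $k$ be large, let $x\in\mathbb B$, and put $r=r_{1/k}(x)$. There is $p_x\in X_k$ such that $p_x(x)=e^{kg(x)}$ and*

$$|p_x(z)|\lesssim e^{kg(z)}\Big(\frac r{r+|z-x|}\Big)^2\qquad(z\in\mathbb C).$$

*Proof.* Let $\tau=\max(g(x),R/k)$, where $R$ is an absolute constant to be chosen. For large $k$ we have $\tau\le4$. Put $\rho=r_\tau(x)$. By Lemma 2.2, the distances from $x$ to $L_{2\tau}$ and to $L_{4\tau}$ are comparable to $\rho$, with constants independent of $R$.

Let $B_x$ be the conformal map of $D_{4\tau}$. Koebe's theorem gives $|B_x'(x)|\gtrsim1/\rho$. Apply Theorem 3.4(b) to $B_x$ on $K_{2\tau}$, with $t=\tau/4$, and use Cauchy's estimate for the derivative of the error. We obtain a polynomial $p$ of degree at most $m=\lceil C/\tau\rceil$ such that $|p|\le2$ on $K_{2\tau}$ and $|p'(x)|\gtrsim1/\rho$. Here $C$ is independent of $R$.

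Put

$$q(z)=\frac{p(z)-p(x)}{p'(x)(z-x)} .$$

Then $q(x)=1$, and $|(z-x)q(z)|\lesssim\rho$ on $K_{2\tau}$. The maximum principle gives $|q|\lesssim1$ there. Applying the Bernstein–Walsh inequality to $q$ and to $(z-x)q$, we get

$$|q(z)|\lesssim e^{mg(z)}\frac{\rho}{\rho+|z-x|}\qquad(z\in\mathbb C).$$

Also, $mg(x)\lesssim1$.

Now fix $R\ge4R_0$ so that $m\le k/4$ for large $k$. By Lemma 2.2(a), $\rho=r_{R/k}(x)\asymp r$. If $g(x)<R/k$, let $p_x$ be the appropriate multiple of $q^2$. Otherwise let it be the appropriate multiple of $q^2\omega_{k-2m}$. The multiplier is bounded in both cases, in the second by (3.1). ∎

### 3.3. Polynomials with a bounded sum of moduli

On a general continuum, sums of peak polynomials can lose a logarithm. The next lemma avoids this loss for points on one level curve. It is a polynomial version of P. Beurling's interpolating functions, and its last step is the averaging argument of Varopoulos; see [10, Section VII.2].

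**Lemma 3.6.** *Let $k$ be large, let $0<\eta\le1$, and let $\eta/k\le\tau\le1$. Let $x_j=\Psi(\tau+i\theta_j)$, where the $\theta_j$ are at least $\eta\tau$ apart modulo $2\pi$. There are $q_j\in X_k$ with $q_j(x_j)=1$ such that*

$$|q_j|\lesssim1\quad\text{and}\quad\sum_j|q_j|\lesssim_\eta1\qquad\text{on }K_{2\tau}.$$

*The first bound does not depend on $\eta$.*

*Proof.* Let $T=2\tau+R/k$. By Theorem 3.4(b), we can fix the absolute constant $R$ so that, for large $k$, every holomorphic function bounded by $M$ on $D_T$ is within $1/2$, on $K_{2\tau}$, of a polynomial of degree at most $k/2$.

For $i\ne j$, apply the mean value property to $G_T(\Psi(s),x_j)$ on the disc of radius $\eta\tau/2$ about the preimage of $x_i$. These discs are disjoint modulo the period of $\Psi$. By (2.4),

$$\sum_{i\ne j}G_T(x_i,x_j)\le\frac{8T}{\eta^2\tau}\le\Lambda,$$

where $\Lambda$ is an integer depending only on $\eta$.

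Divide the points into $\Lambda$ classes so as to minimize the sum of $G_T(x_i,x_j)$ over pairs in the same class. Moving one point to another class cannot decrease this sum. Hence each class satisfies the hypothesis of Theorem 2.3(b).

Consider one class, relabelled $x_1,\dots,x_\nu$. Data of modulus at most 1 can be interpolated within $1/2$ by a polynomial of degree at most $k/2$ that is bounded by $M+1/2$ on $K_{2\tau}$. Repeating this for the residuals gives exact interpolation, with the bound $2M+1$.

Let $\xi=e^{2\pi i/\nu}$, and choose such interpolants $p_1,\dots,p_\nu$ with $p_l(x_j)=\xi^{lj}$. Define

$$q_j=\Big(\frac1\nu\sum_{l=1}^\nu\xi^{-lj}p_l\Big)^2 .$$

Then $q_j(x_j)=1$. Parseval's identity gives $\sum_j|q_j|=\nu^{-1}\sum_l|p_l|^2\le(2M+1)^2$ on $K_{2\tau}$. Summing over the classes completes the proof. ∎

As a consequence, raising the degree by a bounded factor amounts to adding free coordinates.

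**Theorem 3.7.** *Let $A\ge1$, let $k$ be large, and let $k\le m\le Ak$. Then*

$$\mathrm{BM}(X_{k+m},X_k\oplus\ell_\infty^m)\lesssim_A1.$$

*Proof.* Let $x_j$ be the zeros of $\omega=\omega_m$. Apply Lemma 3.6 with $\tau=R_0/m$ and $\eta=\min(c_0,1/A)$. For $a\in\ell_\infty^m$, put

$$Ea(z)=\sum_ja_j\frac{\omega(z)q_j(z)}{\omega'(x_j)(z-x_j)}\in X_{k+m}.$$

Then $Ea(x_j)=a_j$. By (3.1), $|Ea|\lesssim\|a\|_\infty\sum|q_j|$ on $K$. Thus the map $(p,a)\mapsto f=\omega p+Ea$ has norm $\lesssim_A1$.

Its inverse is given by $a_j=f(x_j)$ and $p=(f-Ea)/\omega$. This also has norm $\lesssim_A1$, since $|f(x_j)|\le e^{2R_0}\|f\|_K$ and $|\omega|\gtrsim1$ on $K$. ∎

## 4. Spaces of rational functions

Let $0<t\le1$ and $r=r_t$. Let $\epsilon\le\min(c_0,1/100)$ be a small absolute constant, to be fixed in Lemma 4.1. A *$t$-net* is a maximal subset $Z\subset\mathbb B$ that is $\epsilon$-separated for $r$. By Lemma 2.2, $|Z|\lesssim1/t$. The discs $B(x,2\epsilon r(x))$, $x\in Z$, cover $\mathbb B$. The discs $\Delta_x=B(x,\epsilon r(x)/3)$ have disjoint closures.

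Let $F(Z)$ be the space of rational functions

$$f(z)=c+\sum_{x\in Z}b_x\frac{r(x)}{z-x},\qquad\text{with}\qquad\|f\|=\sup\Big\{|f(z)|:z\notin\bigcup_x\Delta_x\Big\}.\tag{4.1}$$

Integration over $\partial\Delta_x$ gives $|b_x|\lesssim\|f\|$.

### 4.1. A local description

We first express $F(Z)$ as the kernel of an operator with a bounded right inverse.

Let $\mathcal D$ be the space of bounded measurable functions that vanish outside $2\mathbb B$, with the norm $\|a\|=\|ra\|_\infty$. Let $\mathcal W$ be the space of continuous functions $u$ on the Riemann sphere with $\bar\partial u\in\mathcal D$ in the sense of distributions. Its norm is $\|u\|_\infty+\|\bar\partial u\|$. For $a\in\mathcal D$, the Cauchy transform $\mathcal Ca(z)=\frac1\pi\int\frac{a(\zeta)}{z-\zeta}\,dA(\zeta)$ lies in $\mathcal W$ and satisfies $\bar\partial\mathcal Ca=a$.

Let $\beta_x$ be the multiple of the indicator of $\Delta_x$ whose integral is $\pi r(x)$. Then $e_x=\mathcal C\beta_x$ equals $r(x)/(z-x)$ outside $\Delta_x$, and $|e_x|\le3/\epsilon$. Define the bounded operator

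$$\mathcal L_Z:\mathcal W\oplus\ell_\infty^Z\to\mathcal D,\qquad\mathcal L_Z(u,b)=\bar\partial u-\sum_xb_x\beta_x .$$

By Liouville's theorem, its kernel consists of the pairs with $u=c+\sum b_xe_x$. Such a function $u$ agrees with (4.1) outside the discs, and $u-b_xe_x$ is holomorphic in $\Delta_x$. The maximum principle therefore gives

$$F(Z)\approx\ker\mathcal L_Z .\tag{4.2}$$

The next proof uses localization and moment matching in the manner of Vitushkin [18].

**Lemma 4.1.** *If $\epsilon$ is a sufficiently small absolute constant, then $\mathcal L_Z$ has a linear right inverse of norm $\lesssim1$.*

*Proof.* Until $\epsilon$ is fixed, the implied constants in this proof do not depend on it. Let $\|a\|\le1$, and let $a'$ be the restriction of $a$ to $\{r>1\}$. Then $|\mathcal Ca'|\lesssim1$.

Partition $\{r\le1\}$, which lies in $B(0,7)$, into measurable sets $E_x\subset B(x,2\epsilon r(x))$, $x\in Z$. Choose $b_x$ so that $a_x=a1_{E_x}+b_x\beta_x$ has integral zero. Then $|b_x|\lesssim\epsilon^2$ and $|a_x|\lesssim1/r(x)$, and $a_x$ vanishes outside $B(x,2\epsilon r(x))$. It follows that

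$$|\mathcal Ca_x|\lesssim\epsilon\ \text{ everywhere},\qquad|\mathcal Ca_x(z)|\lesssim\epsilon^3\ \text{ if }|z-x|\ge r(x)/4 .$$

The second estimate uses the vanishing integral.

Let $\chi_x$ be a smooth cutoff that equals 1 on $B(x,r(x)/4)$, is supported in $B(x,r(x)/2)$, and satisfies $|\nabla\chi_x|\lesssim1/r(x)$. Its support lies in $\mathbb B$ whenever $E_x\ne\emptyset$. With $u=\mathcal Ca'+\sum\chi_x\mathcal Ca_x$, we have

$$\mathcal L_Z(u,b)=a+\sum_x(\bar\partial\chi_x)\,\mathcal Ca_x .$$

Each point lies in $O(\epsilon^{-2})$ of the supports, and $r\asymp r(x)$ on the support of $\chi_x$. So the last sum has norm $\lesssim\epsilon$ in $\mathcal D$.

Fix $\epsilon$ so that this norm is at most $1/2$. The map $S:a\mapsto(u,b)$ is linear, $\|S\|\lesssim1$, and $\|\mathcal L_ZS-I\|\le1/2$. Then $S(\mathcal L_ZS)^{-1}$ is the required right inverse. ∎

Lemma 4.1 has two consequences. The first compares neighbouring scales.

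**Lemma 4.2.** *Let $t\le1/2$, let $Z$ be a $t$-net, and let $Z'$ be a $2t$-net. Then*

$$F(Z)\oplus\ell_\infty^{|Z'|}\approx F(Z')\oplus\ell_\infty^{|Z|}.$$

*Proof.* Since $r_t\asymp r_{2t}$, the two versions of $\mathcal W$ and of $\mathcal D$ have uniformly equivalent norms. Let $\beta_y'$ be the functions associated with $Z'$, and consider

$$H=\Big\{(u,b,b')\in\mathcal W\oplus\ell_\infty^Z\oplus\ell_\infty^{Z'}:\ \bar\partial u=\sum b_x\beta_x+\sum b_y'\beta_y'\Big\}.$$

If $\mathcal R$ is the right inverse of $\mathcal L_Z$, then

$$(u,b,b')\mapsto\Big((u,b)-\mathcal R\sum b_y'\beta_y',\ b'\Big)$$

is an isomorphism of bounded distortion from $H$ onto $\ker\mathcal L_Z\oplus\ell_\infty^{Z'}$. Interchanging $Z$ and $Z'$ gives $H\approx\ker\mathcal L_{Z'}\oplus\ell_\infty^Z$. Now use (4.2). ∎

The second shows that $F(Z)$ is a direct summand of a space $\ell_\infty^N$ of controlled dimension.

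**Lemma 4.3.** *For every $t$-net $Z$ there are an integer $N\lesssim1/t$ and a normed space $G$ such that $F(Z)\oplus G\approx\ell_\infty^N$.*

*Proof.* By Lemma 4.1, there is a projection $\Pi$ of $\mathcal W\oplus\ell_\infty^Z$ onto $\ker\mathcal L_Z$ with $\|\Pi\|\lesssim1$.

Take a smooth partition of unity $\{\vartheta_x\}_{x\in Z\cup\{\infty\}}$ on the sphere, where $\vartheta_x$ is supported in $B(x,r(x)/4)$ for $x\in Z$, and $\vartheta_\infty$ is supported in $\{|z|\ge10\}$. The supports have bounded overlap. By the covering property of $Z$, we can arrange that $|\nabla\vartheta_x|\lesssim1/r$. All the gradients vanish outside $2\mathbb B$.

Let $(u,b)\in\ker\mathcal L_Z$ have norm 1. For $x\in Z$, let $v_x$ be the sum of the $O(1)$ terms $b_ye_y$ for which $\Delta_y$ meets $B(x,r(x)/2)$. Then $h_x=u-v_x$ is holomorphic and $\lesssim1$ on that disc. Similarly, let $v_\infty$ be the sum of the $O(1)$ terms with $|y|>8$. Then $h_\infty=u-v_\infty$ is holomorphic and $\lesssim1$ for $|z|>9$.

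Expand $h_x$ in powers of $2(z-x)/r(x)$, and $h_\infty$ in powers of $9/z$. Let $h_x^{(\nu)}$ denote the truncation at degree $\nu$. Let $U(u,b)\in\ell_\infty^N$ list the entries of $b$ and all the retained coefficients, so that $N=|Z|+(\nu+1)(|Z|+1)$. Cauchy's estimates give $\|U\|\lesssim1$.

The formula

$$\Big(\sum_x\vartheta_x\,(v_x+h_x^{(\nu)}),\ b\Big)$$

makes sense for an arbitrary list of such data. It defines an operator $V:\ell_\infty^N\to\mathcal W\oplus\ell_\infty^Z$ with $\|V\|\lesssim1$. Moreover,

$$VU(u,b)-(u,b)=\Big(\sum_x\vartheta_x\,(h_x^{(\nu)}-h_x),\ 0\Big).$$

This has norm $\lesssim(9/10)^\nu$, because $\bar\partial$ acts only on the $\vartheta_x$. For a suitable absolute $\nu$, the operator $\Pi VU$ is therefore within $1/2$ of the identity of $\ker\mathcal L_Z$. So $U$ has a left inverse of norm $\lesssim1$, and we take $G$ to be its kernel. ∎

### 4.2. Removing the complement

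We now remove the unknown summand $G$. The argument is a form of Pełczyński's decomposition method [14]; a finite-dimensional use of that method appears in [4]. All the scales are treated simultaneously, so their distortions do not multiply.

**Theorem 4.4.** *For every $t$-net $Z$ there is an integer $N\lesssim1/t$ such that*

$$F(Z)\oplus\ell_\infty^N\approx\ell_\infty^{N+|Z|+1}.$$

*Proof.* Let $t_i=2^it$ for $0\le i\le I$, where $1/2<t_I\le1$. Choose $t_i$-nets $Z_i$ with $Z_0=Z$, and write $F_i=F(Z_i)$ and $n_i=|Z_i|$. Lemmas 4.2 and 4.3 give

$$F_i\oplus\ell_\infty^{n_{i+1}}\approx F_{i+1}\oplus\ell_\infty^{n_i},\qquad F_i\oplus G_i\approx\ell_\infty^{N_i},$$

with $n_i,N_i\lesssim2^{-i}/t$. Put $N=\sum_{i=1}^I(N_i+n_i)$, so that $N\lesssim1/t$. Then

$$\begin{aligned}
F_0\oplus\ell_\infty^N&\approx F_0\oplus\bigoplus_{i=1}^I\big(F_i\oplus G_i\oplus\ell_\infty^{n_i}\big)
=F_I\oplus\bigoplus_{i=1}^I\big(F_{i-1}\oplus\ell_\infty^{n_i}\oplus G_i\big)\\
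&\approx F_I\oplus\bigoplus_{i=1}^I\big(\ell_\infty^{n_{i-1}}\oplus F_i\oplus G_i\big)
\approx F_I\oplus\bigoplus_{i=1}^I\ell_\infty^{n_{i-1}+N_i}.
\end{aligned}$$

Each of the three isomorphisms acts summand by summand, so its distortion is bounded independently of $I$. Finally, $F_I$ has bounded dimension, so $F_I\approx\ell_\infty^{n_I+1}$ by Auerbach's lemma. ∎

## 5. Bases with logarithmic condition number

We can now prove the main result.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that the following hold for every continuum $K$ and every $k\ge1$.*

(a) *There is a basis $\phi$ of $X_k$ with $\kappa_K(\phi)\le C\log(k+1)$.*

(b) *Let $\phi_0,\dots,\phi_N\in X_k$ and linear functionals $c_0,\dots,c_N$ satisfy $p=\sum_jc_j(p)\phi_j$ for all $p\in X_k$. Then*

$$\max_{z\in K}\sum_{j=0}^N\|c_j\|\,|\phi_j(z)|\ge c\log(k+1).$$

*In particular, $\mathrm{BM}(X_k,\ell_\infty^{k+1})\asymp\log(k+1)$.*

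It suffices to treat large $k$. Indeed, Fekete nodes give $\kappa_K\le k+1$, and the maximum in (b) is always at least 1.

### 5.1. The upper bound

Lemma 5.2 connects the polynomials with the spaces of Section 4. It is the only step in which a logarithm is lost.

**Lemma 5.2.** *Let $k$ be large and $t=R_0/k$. There is a $t$-net $Z$, with $|Z|\ge k$, such that*

$$\mathrm{BM}\big(X_k\oplus\ell_\infty^{|Z|-k},F(Z)\big)\lesssim\log k.$$

*Proof.* Let $Y$ be the set of zeros of $\omega=\omega_k$. Since $r=r_t$ equals $d$ on $L_t$, Theorem 3.1(a) shows that $Y$ is $\epsilon$-separated. Extend it to a $t$-net $Z$.

By Theorem 3.1(b), $|\omega|\asymp e^{kg}$ outside the discs $\Delta_y$, $y\in Y$. These discs do not meet $K$. For $p\in X_k$, the function $p/\omega$ is holomorphic in the remaining discs. The Bernstein–Walsh inequality and the maximum principle therefore give

$$\|p/\omega\|_{F(Z)}\asymp\|p\|_K .\tag{5.1}$$

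The functions $p/\omega$ are exactly the elements of $F(Z)$ with no pole in $Z\setminus Y$.

For $x\in Z\setminus Y$, take $p_x$ from Lemma 3.5 and put

$$f_x(z)=\frac{p_x(z)}{\omega(z)}\,\frac{\omega(x)}{p_x(x)}\,\frac{r(x)}{z-x}.$$

This function has residue $r(x)$ at $x$, and its other poles lie in $Y$. Since $r\asymp r_{1/k}$, outside the discs we have

$$|f_x(z)|\lesssim\Big(\frac{r(x)}{r(x)+|z-x|}\Big)^3 .$$

By Lemma 2.2(c), the map

$$(p,a)\mapsto f=\frac p\omega+\frac1{\log k}\sum_{x\in Z\setminus Y}a_xf_x$$

from $X_k\oplus\ell_\infty^{Z\setminus Y}$ to $F(Z)$ has norm $\lesssim1$.

To invert it, note that $a_x=(\log k)\operatorname{res}_xf/r(x)$. Thus $\|a\|_\infty\lesssim\|f\|\log k$. Subtracting the sum from $f$ and using (5.1) gives $\|p\|_K\lesssim\|f\|+\|a\|_\infty\lesssim\|f\|\log k$. ∎

*Proof of Theorem 5.1(a).* By Lemma 5.2 and Theorem 4.4, there is an absolute integer $A\ge1$ such that, for large $h$ and every $m\ge Ah$,

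$$\mathrm{BM}(X_h\oplus\ell_\infty^m,\ell_\infty^{h+m+1})\lesssim\log h .$$

Given a large $k$, take $h=\lfloor k/(A+1)\rfloor$ and $m=k-h$. Then $Ah\le m\le2Ah$, and Theorem 3.7 gives $X_k\approx X_h\oplus\ell_\infty^m$. Hence $\mathrm{BM}(X_k,\ell_\infty^{k+1})\lesssim\log k$, and (2.1) completes the proof. ∎

### 5.2. The lower bound

We transfer the highest coefficients of a polynomial to the unit circle. There we use the classical rotation average from the proof of the Kharshiladze–Lozinskii theorem [5].

*Proof of Theorem 5.1(b).* Let $\kappa$ be the maximum in the statement. Put $h=\lfloor k/2\rfloor$ and $\tau=1/k$.

Apply Lemma 3.6, with degree $h$, to points of $L_\tau$ with equally spaced $\theta_j$, the spacing being between $\eta\tau$ and $2\eta\tau$. By Cauchy's estimate, the derivative of $q_j\circ\Psi$ is $\lesssim1/\tau$ on $\operatorname{Re}s=\tau$, independently of $\eta$. We can therefore fix an absolute $\eta\le1/3$ such that $|q_j|\ge1/2$ on the arc from $x_j$ to $x_{j+1}$. For $\zeta$ on that arc, put $Q_\zeta=q_j/q_j(\zeta)$. Then $Q_\zeta(\zeta)=1$, and (2.2) gives

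$$\int_{L_\tau}\frac{|Q_\zeta(z)|}{|\zeta-z|}\,|d\zeta|\lesssim\sum_j|q_j(z)|\lesssim1\qquad(z\in K).\tag{5.2}$$

Let $\mathcal A$ be the disc algebra, and let $w(\zeta)=e^\tau/\psi^{-1}(\zeta)$. For $f\in\mathcal A$ and $p\in X_k$, define

$$Jf(z)=\frac1{2\pi i}\int_{L_\tau}w(\zeta)^{-k}f(w(\zeta))\frac{Q_\zeta(z)}{\zeta-z}\,d\zeta\quad(z\in D_\tau),\qquad Hp(w)=w^kp(\psi(e^\tau/w)).$$

If $Q_\zeta$ is replaced by 1, the integral gives the polynomial part at infinity of $w^{-k}f(w)$. The difference involves $(Q_\zeta(z)-1)/(\zeta-z)$, which is a polynomial in $z$ of degree less than $h$. Thus $J$ maps $\mathcal A$ to $X_k$, $H$ maps $X_k$ to $\mathcal A$, and

$$HJf(w)=f(w)+O(w^{h+1})\qquad(w\to0).\tag{5.3}$$

By (5.2), $\|J\|\lesssim1$. By the Bernstein–Walsh inequality, $\|H\|\le e$.

Extend each functional $c_j\circ J$, with the same norm, to a functional $\tilde c_j$ on the continuous functions on the unit circle. The operator $Uf=\sum_j\tilde c_j(f)H\phi_j$ has norm $\lesssim\kappa$, takes values in $\mathcal A$, and equals $HJ$ on $\mathcal A$. Hence the $l$th Fourier coefficient of $U(w^l)$ is 0 for $l<0$. By (5.3), it is 1 for $0\le l\le h$.

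Fejér's polynomial $F(w)=\sum_{l=1}^h(w^l-w^{-l})/l$ satisfies $|F|\le4$ on the circle. With $F_\theta(w)=F(e^{i\theta}w)$, we obtain

$$\sum_{l=1}^h\frac1l=\frac1{2\pi}\int_0^{2\pi}(UF_\theta)(e^{-i\theta})\,d\theta\le4\|U\|\lesssim\kappa .\qquad∎$$

## 6. Consequences for matrix polynomials

### 6.1. Comparison with the Newton, Lagrange and Chebyshev bases

A basis is *degree-graded* if $\deg\phi_j=j$ for all $j$. This class contains the monomial, Chebyshev and Faber bases, and the Newton bases for every choice and ordering of the nodes.

**Proposition 6.1.** *Let $K$ be a continuum, normalized as in Section 2.3, and let $k\ge1$.*

(a) *Every degree-graded basis satisfies $\kappa_K(\phi)\gtrsim k+1$.*

(b) *Every Lagrange basis with nodes in $K$ satisfies $\kappa_K(\phi)\gtrsim\operatorname{length}(L_{1/k})$.*

*Proof.* (a) We may assume that the $\phi_j$ are monic. Then $c_j$ takes the value 1 on every monic polynomial of degree $j$. Testing it on $\omega_j$, or on $z^j$ if $j<R_0$, gives $\|c_j\|\gtrsim1$. For the equilibrium measure $\mu$ of $K$, Jensen's inequality gives $\int|\phi_j|\,d\mu\ge\exp\int\log|\phi_j|\,d\mu\ge1$. Now integrate the sum in (1.2).

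(b) For bounded $k$ the length is bounded, so assume that $k$ is large. Let $\ell(z)=\prod_{j=0}^k(z-x_j)$ and $\sigma=\sum_j\delta_{x_j}/\ell'(x_j)$. Then $\hat\sigma=1/\ell$, and $\sigma$ annihilates $X_{k-1}$.

Evaluating (1.2) where $|\ell|$ is largest gives $\kappa_K(\phi)\ge\|\ell\|_K\|\sigma\|/4$. For $t=R_1/(k-1)$, the Bernstein–Walsh inequality gives $|\hat\sigma|\gtrsim1/\|\ell\|_K$ on $S_t$. By (2.2) and Theorem 3.4(a),

$$\operatorname{length}(L_{1/k})\asymp N_t(1)\lesssim\|\ell\|_KN_t(\hat\sigma)\lesssim\|\ell\|_K\|\sigma\| .\qquad∎$$

**Example 6.2.** Clunie [7] constructed a univalent function $\psi(u)=u+\sum_{j\ge1}a_ju^{-j}$ with $|a_k|>k^{\alpha-1}$ for some $\alpha>0$ and infinitely many $k$. Cauchy's formula gives $\operatorname{length}(L_{1/k})\gtrsim k|a_k|$. On the corresponding continuum, for these $k$, every Lagrange basis with nodes in $K$ has $\kappa_K\gtrsim k^\alpha$. The basis of Theorem 5.1 still has $\kappa_K\lesssim\log(k+1)$.

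### 6.2. Sampling and linearization

The last result shows that the new basis fits into the usual procedure of sampling, approximating and linearizing.

**Theorem 6.3.** *Let $K$ be a continuum and $k\ge1$. There are a basis $\phi$ of $X_k$, points $y_1,\dots,y_N\in K$ with $N\lesssim k$, and scalars $w_{ji}$ with the following properties, for every matrix size $n$.*

(a) *For every continuous $T:K\to\mathbb C^{n\times n}$, the polynomial (1.1) with $P_j=\sum_iw_{ji}T(y_i)$ satisfies*

$$\|T-P\|_K\lesssim\log(k+1)\min_{\deg Q\le k}\|T-Q\|_K .$$

(b) *Every simple eigenvalue $\lambda\in K$ of a regular matrix polynomial $P$ of grade $k$ satisfies*

$$\operatorname{cond}_\phi(\lambda,P)\lesssim\log(k+1)\operatorname{cond}_K(\lambda,P).$$

*No basis satisfies such a bound, for all $n$, with a factor of smaller order.*

(c) *There is a $k\times(k+1)$ pencil $E(\lambda)$, depending only on $\phi$, such that, for every $P$ as in (1.1),*

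$$\begin{bmatrix}P_0\ \ \cdots\ \ P_k\\ E(\lambda)\otimes I_n\end{bmatrix}$$

*is a strong linearization of $P$ regarded as a polynomial of grade $k+1$.*

*Proof.* Take $\phi$ from Theorem 5.1(a). Part (b) follows from Proposition 2.1 and Theorem 5.1.

For (a), let $r=r_{1/k}$. By Lemma 2.2(b) and Cauchy's estimate, there is an absolute $c>0$ such that $|p'|\lesssim\|p\|_K/r(y)$ on $B(y,cr(y))$ for all $p\in X_k$ and $y\in K$.

Let $\{y_i\}$ be a maximal $\eta$-separated subset of the outer boundary of $K$. For a small absolute $\eta$, we get $\|p\|_K\le2\max_i|p(y_i)|$. By Lemma 2.2(c), $N\lesssim k$. The Hahn–Banach theorem gives scalars with $c_j(p)=\sum_iw_{ji}p(y_i)$ and $\sum_i|w_{ji}|\le2\|c_j\|$. The map $T\mapsto P$ is then a projection of norm at most $2\kappa_K(\phi)$, which proves (a).

For (c), write $(\phi_0,\dots,\phi_k)^T=S(\lambda^k,\dots,\lambda,1)^T$ with $S$ invertible. Let $E_0(\lambda)$ be the $k\times(k+1)$ bidiagonal pencil with $-1$ on the diagonal and $\lambda$ above it, and put $E=E_0S^{-1}$. Then $E\otimes I_n$ and $(\phi_0,\dots,\phi_k)\otimes I_n$ are dual minimal bases, with row degrees 1 and $k$. By [8, Theorem 3.3], the pencil obtained by placing a block row $M$ above the first basis is a strong linearization, of grade $k+1$, of $M$ times the transpose of the second. Here that product is $P$. ∎

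## 7. Conclusions

On every plane continuum, the smallest worst-case loss of eigenvalue conditioning caused by the choice of a polynomial basis has order $\log(k+1)$, with absolute constants. In this respect an arbitrary continuum is as good as an interval with Lagrange interpolation at Chebyshev points, and no continuum is better by more than a constant factor. Degree-graded bases never attain this order, and on some continua no Lagrange basis with nodes in the set attains it.

The results concern perturbations of the matrix coefficients. They do not bound the effect of unstructured perturbations of a whole pencil. The basis is obtained with the help of fixed point and duality arguments, and we have not tried to make the constants small. We leave open both an efficient construction and the extension to disconnected sets.

## Appendix A. Proof of Theorem 3.1

Let $t=R_0/m\le1$. For $s\in\mathbb R/m\mathbb Z$, put $\gamma(s)=\Psi(t+2\pi is/m)$ and $\delta(s)=|\gamma'(s)|$. By (2.2) and Koebe's one-quarter theorem, we can fix $R_0$ so large that

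$$|\gamma'(s')-\gamma'(s)|\le\delta(s)/10\quad\text{for }|s'-s|\le200,\tag{A.1}$$

$$L_t\cap B(\gamma(s),50\delta(s))\subset\gamma([s-200,s+200]).\tag{A.2}$$

In the range of (A.1), $|\gamma(s')-\gamma(s)|$ lies between $0.9\,\delta(s)|s'-s|$ and $1.1\,\delta(s)|s'-s|$. Also, $\delta(s)\asymp d(\gamma(s))$.

Let $\nu$ be the image of $ds$ under $\gamma$. Its potential is

$$U(z)=\int\log|z-\zeta|\,d\nu(\zeta)=m\max(g(z),t)=mg(z)+O(1).$$

**Step 1: Choice of the zeros.** Given $0\le s_1\le\dots\le s_m\le m$, let $x_j=\gamma(s_j)$ and $\omega(z)=\prod_j(z-x_j)$. Let $D(s)$ be the multiple of $\max_{|s'-s|\le1}|\omega(\gamma(s'))|$ for which $\int_0^mD=m$. This function is positive, and it depends continuously on $s$ and on the $s_j$.

Define $s_j'$ by $\int_0^{s_j'}D=j$. The map $(s_j)\mapsto(s_j')$ is a continuous self-map of a simplex, so it has a fixed point by Brouwer's theorem. We take these $s_j$. Then $D$ has integral 1 between cyclically consecutive parameters, and the zeros are simple. Write $\delta_j=\delta(s_j)$.

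The function $\log|\omega|-U$ is subharmonic off $L_t$, including at infinity, where it vanishes. So $W=\sup|\omega|e^{-U}$ is at least 1 and is attained on $L_t$. Put

$$H=U-\log|\omega|+\log W\ge0 .$$

Since $U$ is constant on $L_t$, we have, with $D^*=\max D$,

$$D(s)=D^*\exp\Big(-\min_{|s'-s|\le1}H(\gamma(s'))\Big).\tag{A.3}$$

Let $B=B(\gamma(s),50\delta(s))$, and let $G_B$ be its Green function. Then $G_B(z,x)\le\log(100\delta(s)/|z-x|)$. By (A.1) and (A.2), the Green potential $G_B\nu$ is $\lesssim1$ on $B$. The function $H+G_B\nu$ is nonnegative and superharmonic on $B$. Its Riesz decomposition gives

$$H=h+\sum_{x_j\in B}G_B(\cdot,x_j)-G_B\nu,\qquad h\ge0\text{ harmonic in }B .\tag{A.4}$$

**Step 2: Separation.** Choose $s^*$ with $H(\gamma(s^*))=0$. By (A.3), $D=D^*$ on $[s^*-1,s^*+1]$, so this interval contains at least $2D^*-1$ of the $s_j$.

Evaluate (A.4) at the centre of the disc associated with $s^*$. Each of these zeros contributes more than 1, and hence $D^*\lesssim1$. Consecutive parameters are therefore at least $1/D^*\gtrsim1$ apart. With (A.1) and (A.2), this proves part (a). It also shows that each disc $B$ above contains $O(1)$ zeros.

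**Step 3: Crowded zeros.** Call $x_j$ *crowded* if another parameter lies within 18 of $s_j$. Crowded zeros exist, since the mean gap is 1.

If $x_j$ is crowded, then $D\ge1/18$ at some point within 18 of $s_j$. By (A.3), $H(\gamma(s'))\lesssim1$ for some $s'$ with $|s'-s_j|\le19$. This point lies in $B(x_j,21\delta_j)$. In the decomposition (A.4) on $B(x_j,50\delta_j)$ we thus have $h(\gamma(s'))\lesssim1$, and Harnack's inequality gives

$$h\lesssim1\quad\text{on }B(x_j,25\delta_j).\tag{A.5}$$

**Step 4: A maximum principle.** Let $V_{x,\rho}(z)$ be the mean of $\log|z-y|$ over $y\in B(x,\rho)$, minus $\log|z-x|$. This function is nonnegative, vanishes outside $B(x,\rho)$, and satisfies

$$\log^+\frac\rho{|z-x|}-\frac12\le V_{x,\rho}(z)\le\log^+\frac\rho{|z-x|}.\tag{A.6}$$

Put $\Omega_j=B(x_j,6\delta_j)$ and

$$\widetilde H=H+\int_0^mV_{\gamma(s),18\delta(s)}\,ds-\sum_jV_{x_j,6\delta_j}.$$

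By (A.1) and (A.2), the parameters $s$ that contribute to the integral at a given point lie within 40 of one another. So the integral is $\lesssim1$ everywhere.

The function $\widetilde H$ is continuous on the sphere and harmonic near infinity, and

$$\frac1{2\pi}\Delta\widetilde H=\int_0^m\frac{1_{B(\gamma(s),18\delta(s))}}{\pi(18\delta(s))^2}\,ds-\sum_j\frac{1_{\Omega_j}}{36\pi\delta_j^2}.$$

If two of the discs $\Omega_j$ meet, their parameters differ by at most $12/0.9<18$, so both zeros are crowded. Hence the disc of a zero that is not crowded meets no other such disc.

Every $z\in\Omega_j$ lies in $B(\gamma(s),18\delta(s))$ for $|s-s_j|\le6$. The positive term in the Laplacian is therefore at least

$$\frac{12}{\pi(19.8\,\delta_j)^2}>\frac1{36\pi\delta_j^2}\quad\text{on }\Omega_j .$$

It follows that $\widetilde H$ is subharmonic outside the closed discs $\overline{\Omega_j}$ of the crowded zeros.

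On each of those closed discs, $\widetilde H\le C$. To see this, use (A.4) and (A.5). The sum in (A.4) has $O(1)$ terms, with $\delta_i\asymp\delta_j$, and each difference $G_B(\cdot,x_i)-V_{x_i,6\delta_i}$ is bounded above by (A.6). The maximum principle now gives $\widetilde H\le C$ on the whole sphere. Thus

$$0\le H\le C+\sum_jV_{x_j,6\delta_j}.$$

At infinity this reads $\log W\le C$. Since $|\omega|=We^{U-H}$, we obtain

$$e^{mg(z)}\prod_j\min\Big\{1,\frac{|z-x_j|}{6\delta_j}\Big\}\lesssim|\omega(z)|\lesssim e^{mg(z)} .$$

By Step 2, only $O(1)$ factors of the product differ from 1, and all but the smallest are $\gtrsim1$. Since $\delta_j\asymp d(x_j)$, this proves part (b). ∎
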